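# Beyond the Finite Horizon: Saddle Points and Nash Equilibria of Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust POMDPs (RPOMDPs) are games between a partially informed agent and an adversary, nature, that picks transition probabilities from an uncertainty set. Bovy, Suilen, Junges and Jansen proved a saddle point condition for finite horizons and asked whether it, or a Nash equilibrium, survives under discounting. We settle both questions by showing that 1) the saddle point condition holds in every RPOMDP for every upper semicontinuous objective, including discounted reward, but can fail for reachability; 2) for affine transition functions, a compact uncertainty set guarantees a discounted equilibrium exactly when it is finite (static uncertainty) or spans a polytope (dynamic uncertainty); and 3) every non-empty closed convex set of priors is the set of optimal priors of an RPOMDP with one uncertain state-action pair. Deciding whether an equilibrium exists is $\Sigma^0_2$-complete. Finally, with $d$ static variables, an $\varepsilon$-optimal nature needs $\Theta(\log^d(1/\varepsilon))$ assignments in the worst case.

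## 1 Introduction

An agent in a robust partially observable Markov decision process (RPOMDP) knows neither the current state nor the exact transition probabilities. Bovy et al. [2024] gave these models a game semantics. Nature repeatedly selects values for the variables in the transition function, each time randomizing over finitely many options. A *stickiness* function says when a selected value becomes permanent.

Their Theorem 3 states that the order of optimization does not matter for finite horizon reward:
$$\sup_{\pi\in\Pi}\inf_{\theta\in\Theta}V^{\pi,\theta}=\inf_{\theta\in\Theta}\sup_{\pi\in\Pi}V^{\pi,\theta}.\tag{1}$$
For discounted reward, they leave open both (1) and the existence of a Nash equilibrium.

Later work covers special cases. Finite sets of environments [Bovy et al., 2025] and rectangular polytopes under dynamic uncertainty [Latha et al., 2026a; 2026b] reduce to finite games. For fully observable models under static uncertainty, Li and Zhou [2026] prove duality and obtain an equilibrium in which nature uses a Borel prior. These results do not cover general stickiness. Nor do they determine when finite randomization suffices, or what nature's optimal policies can look like.

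**Contributions.** We answer the question about (1) positively and the question about equilibria negatively, and we locate the boundary in each case.

1. **Saddle points exist up to safety.** Equation (1) holds for all upper semicontinuous objectives, with no assumption on the uncertainty set, stickiness, or order of play (Theorem 1). An $\omega$-regular objective satisfies (1) in all RPOMDPs if and only if it is a safety objective (Theorem 2).
2. **The geometry of the uncertainty set decides equilibria.** We characterize the compact sets that guarantee discounted equilibria (Theorem 3). An interval fails under static uncertainty, and a disk fails even under dynamic uncertainty.
3. **Optimal priors are universal.** We characterize the possible sets of optimal priors, for real and for rational models (Theorem 4). We determine the exact degree of undecidability of equilibrium existence (Theorem 5) and the support size needed for approximate equilibria (Theorem 6).

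Complete proofs are in the appendices.

## 2 Preliminaries

We write $\Delta(X)$ for the *finitely supported* distributions on $X$. For compact metrizable $X$, we write $\mathcal P(X)$ for the Borel probability measures with the weak topology, which is compact.

### 2.1 Robust POMDPs

We use the model of Bovy et al. [2024], merging each player's private and public observations.

**Definition 1 (RPOMDP).** An RPOMDP consists of:

- finite sets $S$ and $A$ of states and actions, an initial state $s_I$, and rewards $R\colon S\times A\to\mathbb R$;
- a non-empty set $U\subseteq\mathbb R^d$ of *assignments* and a map $T\colon U\to(S\times A\to\Delta(S))$;
- observation functions $O^{\mathfrak a}$ and $O^{\mathfrak n}$ on $S$, for the agent and for nature;
- a Boolean stickiness function $\mathsf{stick}$ and an order of play.

In round $t=0,1,\dots$, each player receives its observation of $s_t$. The agent selects $a_t$, nature selects $u^t\in U$, and $s_{t+1}$ is drawn from $T(u^t)(s_t,a_t)$. Nature learns $a_t$ before its choice (*agent first*) or after it (*nature first*). The agent never sees $u^t$. If $\mathsf{stick}(i,O^{\mathfrak n}(s_t),a_t)=1$, all later assignments must agree with $u^t$ in coordinate $i$. *Zero* and *full* stickiness are the constant functions $0$ and $1$.

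**Policies.** A policy $\pi\in\Pi$ maps the agent's histories to $\Delta(A)$. A policy $\theta\in\Theta$ maps nature's histories, which include its own past assignments, to elements of $\Delta(U)$ that respect the stickiness.

**Model classes.** An RPOMDP is:

- *compact* if $U$ is compact and $T$ is continuous;
- *affine* if $U$ is compact and $T$ is the restriction of an affine map;
- *graph-preserving* if the supports of the transition distributions do not depend on $u$;
- *simple* if it is affine and graph-preserving, and only one state-action pair has a distribution depending on $u$;
- *rational* if it is affine, $U$ is a box, and all numerical data, including the discount factor, are rational;
- *static* if it has full stickiness and nature moves first;
- *blind* if both observation functions are constant.

Simple RPOMDPs are in particular $(s,a)$-rectangular.

### 2.2 Values and Equilibria

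An *objective* is a bounded Borel function $\phi$ on the compact space $(S\times A)^\omega$ of plays. Its expectation is $V^{\pi,\theta}$, and $V^*$ is the left side of (1). Finite horizon reward and discounted reward $\sum_t\gamma^tR(s_t,a_t)$, with $0<\gamma<1$, are continuous. Safety objectives, the indicators of closed sets, are upper semicontinuous (usc). Reachability is lower semicontinuous (lsc).

An agent policy is *optimal* if it guarantees $V^*$. A nature policy $\theta$ is *$\varepsilon$-optimal* if $\sup_\pi V^{\pi,\theta}\le V^*+\varepsilon$, and *optimal* if this holds with $\varepsilon=0$. A *Nash equilibrium* is a pair of mutual best responses in $\Pi\times\Theta$, or equivalently a pair of optimal policies.

*Remark 1.* Equation (1) alone does not yield an equilibrium, although the last sentence of Theorem 3 in [Bovy et al., 2024] says so. If a reward is obtained with probability $u\in(0,1)$, nature has no optimal policy. All our counterexamples are compact, so they do not rely on this effect.

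**Plans and priors.** A *view* is a history of nature with its own assignments deleted. A *plan* $\sigma$ maps views to $U$ and respects the stickiness along every view. Plans represent nature's deterministic policies. The stickiness constraints are equalities between coordinates, so for compact $U$ the plans form a compact metrizable space.

A *Borel policy* $\nu$ is a Borel probability measure on that space, with $V^{\pi,\nu}=\int V^{\pi,\sigma}d\nu(\sigma)$. Optimality is defined as above. In a static model, a Borel policy is a *prior* $\mu\in\mathcal P(U)$, and $\Theta$ corresponds to the finitely supported priors.

## 3 Saddle Points Beyond the Finite Horizon

We first extend (1), and then show where the extension ends.

**Theorem 1 (Saddle points).** *Let $M$ be any RPOMDP.*

1. *If $\phi$ is usc, then (1) holds and the agent has an optimal policy.*
2. *If $\phi$ is lsc and $M$ is compact, then nature has an optimal Borel policy.*
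3. *If $\phi$ is lsc and $M$ has zero stickiness, then (1) holds.*

The proof, in Appendix A, applies Fan's minimax theorem, which needs compactness for only one player. Part 1 contains the finite horizon saddle point condition. By parts 1 and 2, compact discounted RPOMDPs always have an equilibrium once Borel policies are admitted.

For reachability, finite randomization may not even approximate an optimal Borel policy.

**Theorem 2 (Safety is the limit).** *For either order of play:*

1. *There is a rational, graph-preserving RPOMDP with $U=[-1,1]^3$, full stickiness, and a reachability objective such that*
$$\sup_{\pi}\inf_{\theta}V^{\pi,\theta}=\tfrac12,\qquad \inf_{\theta}\sup_{\pi}V^{\pi,\theta}\ge\tfrac12+\tfrac1{38}.$$
2. *Let $W$ be an $\omega$-regular language. Equation (1) holds for the objective "the sequence of state labels lies in $W$" in all labeled RPOMDPs if and only if $W$ is closed.*

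*Proof sketch.* The agent may take arbitrarily many samples to distinguish $u$ from a rotated copy of $u$. The uniform prior on the sphere makes this impossible. If the two available rotations generate a free group, no finitely supported prior away from the origin is nearly invariant under both. A third test penalizes the origin. See Appendix B. ∎

## 4 Nash Equilibria under Discounting

In this section, the objective is discounted reward with an arbitrary fixed $\gamma$, taken rational for rational models. By Theorem 1, an equilibrium exists exactly when $\Theta$ contains an optimal policy.

**Example 1 (No equilibrium).** Consider a blind static model with $p\in[0,1]$. From $s_I$, every action leads to $s_1$ or $s_3$ with probability $1/2$ each. Under the action *wait*, the transitions $s_1\to s_1$, $s_1\to s_2$ and $s_2\to s_2$ each have probability $p/2$, and $s_3\to s_3$ has probability $1/2$. The remaining mass goes to a sink without reward. The actions *bet*$_\pm$ pay $\pm1$ in $s_1$ and $s_2$, pay $\mp1$ in $s_3$, and lead to the sink.

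Betting after $k$ waits earns
$$\pm(\gamma/2)^{k+1}\big((k+1)p^k-1\big),$$
and never betting earns $0$. A prior holds the agent to $0$ exactly when its $k$-th moment is $1/(k+1)$ for all $k$. Hence $V^*=0$, the uniform distribution is the only optimal prior, and there is no Nash equilibrium.

### 4.1 Uncertainty Sets That Guarantee Equilibria

The failure in Example 1 is caused neither by vanishing probabilities nor by coupling between states, and it is not confined to static uncertainty.

**Theorem 3 (Equilibrium dichotomy).** *Fix a non-empty compact $U\subseteq\mathbb R^d$ and an order of play.*

1. *All affine RPOMDPs over $U$ with full stickiness have a Nash equilibrium if and only if $U$ is finite.*
2. *All affine RPOMDPs over $U$ with zero stickiness have a Nash equilibrium if and only if $\operatorname{conv}U$ is a polytope.*

*When the condition on $U$ fails, there is a simple RPOMDP without an equilibrium.*

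*Proof sketch.* The positive cases reduce to finite games. For the converse, we build a model whose only optimal prior has support $U$. Under zero stickiness, we additionally hide the agent's actions with a one-time pad. Nature's successive assignments must then reproduce the moments of that prior. This forces the finitely many assignments used in one fixed round to span $\operatorname{conv}U$. See Appendix D. ∎

### 4.2 The Set of Optimal Priors

A set $Q$ of integer polynomials *defines* the set of priors $\{\mu\mid\int q\,d\mu\le0\text{ for all }q\in Q\}$. A set of priors is *effective* if some computably enumerable (c.e.) $Q$ defines it.

**Theorem 4 (Universality).** *Let $U$ be compact and $C\subseteq\mathcal P(U)$.*

1. *$C$ is the set of optimal priors of a static affine RPOMDP if and only if $C$ is non-empty, closed and convex.*
2. *If $U$ is a rational box, $C$ is the set of optimal priors of a static rational RPOMDP if and only if $C$ is non-empty and effective.*

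*In both cases, the RPOMDP can be chosen simple and blind. The translations in part 2 are computable.*

*Proof sketch.* The agent's actions spell a program for a polynomial $q$, followed by a certificate that $q\in Q$. One hidden branch of the model evaluates $q(u)$, and another penalizes false certificates. The agent can therefore earn a positive reward exactly when the prior violates a constraint. See Appendix C. ∎

**Theorem 5 (Deciding existence).** *The existence of a Nash equilibrium in static rational RPOMDPs is $\Sigma^0_2$-complete. Hardness holds for simple blind models with $U=[1/4,3/4]$.*

Thus the problem stays undecidable with an oracle for the halting problem. The proof is in Appendix C.

### 4.3 Approximate Equilibria

Although exact optimality can require any prior whatsoever, approximate optimality needs few assignments.

**Theorem 6 (Support size).** *In each static affine RPOMDP with $d$ variables, nature has $\varepsilon$-optimal priors with $O(\log^d(1/\varepsilon))$ atoms as $\varepsilon\to0$. For every $d\ge1$, some such model requires $\Omega(\log^d(1/\varepsilon))$ atoms.*

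The constants depend on the model. The proof is in Appendix E.

## 5 Related Work

### 5.1 Existence Results for Robust Models

Table 1 compares the closest results.

| Reference | Models | Result |
|---|---|---|
| Bovy et al. [2024] | All RPOMDPs | (1) for finite horizons |
| Bovy et al. [2025] | Static, finite $U$ | Reduction to finite games |
| Latha et al. [2026a; 2026b] | Zero stickiness, rectangular polytopes | Equivalence with finite games |
| Li and Zhou [2026] | Static, fully observable | Duality; equilibria with Borel priors |
| This paper | All RPOMDPs | (1) for usc objectives |
| This paper | Affine, zero or full stickiness | Exact conditions on $U$ for discounted equilibria |

*Table 1: Results on saddle points and equilibria.*

The positive halves of Theorem 3 rest on the same reductions to finite games as the second and third rows. In particular, Latha et al. also replace a polytope by its vertices. Our contribution there is the converse. Li and Zhou also treat uncountable state and action spaces, which we do not.

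### 5.2 Further Related Work

Theorem 1 adapts a standard method for games with signals [Mertens et al., 2015] to stickiness and arbitrary uncertainty sets. Kaplowitz et al. [2026] obtain discounted equilibria for the related state-adversarial MDPs. Finite games with signals have a value for reachability, though not for all limsup objectives [Gimbert et al., 2016]. Theorem 2 shows that RPOMDPs lose the value already at reachability. Its mechanism comes from the paradox of Hausdorff [1914].

The closest precursor of Theorem 4 is due to Glicksberg and Gross [1952]. They realize every non-empty closed convex set of distributions on an interval as an optimal set, using a freely chosen continuous payoff. Our payoffs must come from a finite-state model. The upper bound in Theorem 6 uses the moment argument for polynomial games [Dresher et al., 1950].

We borrow three ideas from automata theory: making weighted automata stochastic [Turakainen, 1969], encoding Diophantine equations in them [Salomaa and Soittola, 1978], and storing a language in a real number [Rabin, 1963]. Earlier undecidability results such as [Madani et al., 2003] concern reward thresholds rather than the existence of equilibria.

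## 6 Conclusion

Discounted RPOMDPs always satisfy the saddle point condition. For affine models with full or zero stickiness, an uncertainty set guarantees equilibria with finite randomization only when it reduces nature to finitely many actions. Borel policies restore discounted equilibria and reachability values in all compact models, which argues for admitting them in the infinite horizon semantics. We leave open whether Theorem 4 holds for a fully observing agent.

## Appendix A: Saddle Points

We use the following case of the minimax theorem of Fan [1953].

**Fan's theorem.** *Let $X$ be compact Hausdorff, $Y$ a set, and $f\colon X\times Y\to\mathbb R$ usc in its first argument. If both families of functions $\{f(x,\cdot)\}_{x\in X}$ and $\{f(\cdot,y)\}_{y\in Y}$ are convex sets, then $\max_x\inf_yf=\inf_y\max_xf$.*

Two ways of playing are *equivalent* if they induce the same law on plays against every opposing policy. The next lemma is a version of the theorem of Kuhn [1953].

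**Lemma 1.**

1. *For either player, a mixture of two policies is equivalent to a policy.*
2. *Every $\theta\in\Theta$ is equivalent to a random plan that takes finitely many values at each view, and conversely.*

*Proof.* The probability of a finite path, including its assignments, is the product of its transition probabilities and one *weight* per player. The weight is the product of the probabilities of that player's choices.

For part 1, let $\theta_1,\theta_2$ have mixing probabilities $c_1,c_2$ and weights $r_1(h),r_2(h)$ at history $h$. Put
$$\theta(h)=\frac{c_1r_1(h)\theta_1(h)+c_2r_2(h)\theta_2(h)}{c_1r_1(h)+c_2r_2(h)},$$
or $\theta(h)=\theta_1(h)$ if the denominator vanishes. This distribution is finitely supported and respects the stickiness. By induction, the weight of $\theta$ is $c_1r_1+c_2r_2$. The agent's case is identical.

For part 2, given $\theta$, draw the values $\sigma(v)$ round by round. At view $v$, use $\theta$ at the history formed by $v$ and the values already drawn for its prefixes.

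Conversely, given a random plan and a history $h$ with view $v$, let $\theta(h)$ be the law of $\sigma(v)$ conditioned on $\sigma$ agreeing with the assignments in $h$. If that event is null, repeat the last assignment, which is always allowed. In both directions, the weight of a history equals the probability that $\sigma$ agrees with it. ∎

**Proof of Theorem 1.**

*Part 1.* The set $\Pi$ is a countable product of simplices, hence compact. For fixed $\theta$, each cylinder probability is a polynomial in finitely many coordinates of $\pi$. The law of the play is therefore weakly continuous in $\pi$, and $V^{\pi,\theta}$ is usc in $\pi$ by the portmanteau theorem. Lemma 1 supplies the convexity hypotheses of Fan's theorem.

*Part 2.* For fixed $\pi$, cylinder probabilities are continuous in the plan. Hence $V^{\pi,\sigma}$ is lsc in $\sigma$, and $V^{\pi,\nu}$ is lsc and affine in $\nu$. Fan's theorem, applied to $-V$, gives
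$$\min_\nu\sup_\pi V^{\pi,\nu}=\sup_\pi\min_\nu V^{\pi,\nu}.$$
The right side is $V^*$, because $\min_\nu V^{\pi,\nu}=\inf_\sigma V^{\pi,\sigma}=\inf_\theta V^{\pi,\theta}$ by Lemma 1.

*Part 3.* Let $\bar M$ be the compact model with zero stickiness whose assignments are the transition functions in the closure of $T(U)$. Applying $T$ to the random plans of Lemma 1 shows $V^*(\bar M)\le V^*(M)$.

Choose finite sets $E_t\subseteq T(U)$ that approximate every element of the closure within total variation $\varepsilon2^{-t-1}$ at all state-action pairs. Take an optimal Borel policy of $\bar M$, and replace its round-$t$ values by nearest points of $E_t$, breaking ties in a fixed order. Against any $\pi$, the old and new plays can be coupled to agree with probability at least $1-\varepsilon$. Fix a preimage in $U$ for each point of each $E_t$. Lemma 1 then yields $\theta\in\Theta$ with $\sup_\pi V^{\pi,\theta}\le V^*(M)+2\varepsilon\sup|\phi|$. ∎

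## Appendix B: Failure for Reachability

Let $\rho_1,\rho_2$ be the rotations by $\arccos(3/5)$ about two coordinate axes of $\mathbb R^3$. Their matrices are rational, and they freely generate a free group [Świerczkowski, 1994].

**Lemma 2.** *For $\mu\in\Delta(\mathbb R^3)$, let $D_i=\sum_x(\mu(x)-\mu(\rho_ix))^+$. Then $D_1+D_2\ge1-\mu(0)$.*

*Proof.* Consider the multigraph on $\mathbb R^3\setminus\{0\}$ with an edge from $x$ to $\rho_ix$ for each $x$ and $i$. The component of $x$ is a Schreier graph, whose fundamental group is the stabilizer of $x$. This stabilizer is free, being a subgroup of a free group. It is also abelian, since it consists of rotations about one axis. Its rank is therefore at most one, so each component has at most one cycle.

A finite vertex set $E$ thus spans at most $|E|$ edges. Of the $2|E|$ edges starting in $E$, at least $|E|$ end outside it. Apply this to $E=\{x\ne0\mid\mu(x)>t\}$ and integrate over $t>0$. ∎

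**Proof of Theorem 2.**

*Part 1.* After an idle first round, the agent selects one of three tests. Unspecified actions and all failures lead to a losing sink.

- **Test $i\in\{1,2\}$.** A hidden fair bit $b$ is drawn. Let $y=u$ if $b=0$, and $y=\rho_iu$ otherwise. While the agent listens, it observes independent signals, where $\pm j$ has probability $(2\pm y_j)/12$ for $j=1,2,3$. At any time, it may make one guess of $b$. A correct guess reaches the target.
- **Test 0.** An index $j\in\{1,2,3\}$ is drawn uniformly, and a coin of bias $(2+u_j)/4$ is tossed in two successive rounds. The target is reached surely if the tosses differ, and with probability $1/13$ otherwise.

The states of test $i$ store only $i$, $b$ and the last signal. The model is rational, and it is graph-preserving because $|y_j|\le\sqrt3<2$. In test 0, the tosses differ with probability $1/2-\|u\|^2/24$, so the agent wins with probability $1/2+(1-\|u\|^2)/26$.

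Guessing immediately earns $1/2$. If $u$ is uniform on the unit sphere, then $y$ is independent of $b$, and no test earns more than $1/2$. Every $\pi$ therefore earns at most $1/2$ against some fixed $u$. Hence $V^*=1/2$.

Now fix $\theta\in\Theta$ and any first action. Nature's assignment has a finitely supported law $\mu$. Let $m=1-\mu(0)$. Since $\|u\|^2\le3$, test 0 earns at least $1/2+(1-3m)/26$.

In test $i$, the vector $y$ ranges over a finite set, and distinct vectors give distinct signal laws. By listening long enough, the agent identifies $y$ with probability arbitrarily close to one. Guessing the likelier bit then earns arbitrarily close to
$$\tfrac12\sum_x\max\{\mu(x),\mu(\rho_ix)\}=\tfrac12+\tfrac12D_i.$$
By Lemma 2,
$$\sup_\pi V^{\pi,\theta}\ge\tfrac12+\max\Big\{\frac m4,\frac{1-3m}{26}\Big\}\ge\tfrac12+\tfrac1{38},$$
as the maximum is smallest at $m=2/19$.

*Part 2.* Closed $W$ are covered by Theorem 1. Otherwise, $\overline W\setminus W$ is non-empty and $\omega$-regular, so it contains a word $xy^\omega$. After lengthening $x$ and replacing $y$ by a power, a deterministic Muller automaton for $W$ is in the same state after $x$ and after $xy$. Since $x$ is a prefix of a word in $W$, some $xzw^\omega$ lies in $W$. Hence $xy^nzw^\omega\in W$ for all $n$.

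Precede the model of part 1 by a chain labeled $x$. Replace each non-target state by a chain labeled $y$, and the target by a lasso labeled $zw^\omega$. The added steps are deterministic and reveal nothing new. The labels lie in $W$ exactly when the target is reached, so both bounds persist. ∎

## Appendix C: Universality

### C.1 From Weighted Automata to RPOMDPs

A *weighted automaton* has a row vector $\iota$, a column vector $\eta$, and a square matrix $N_b(u)$, affine in $u$, for each letter $b$. On a word $v=b_1\cdots b_n$, it computes
$$F(v;u^1,\dots,u^n)=\iota N_{b_1}(u^1)\cdots N_{b_n}(u^n)\eta.$$
We write $F(v;u)$ when all assignments equal $u$.

Suppose that $\iota$ and all $N_b(u)$ are nonnegative on the compact set $U$. Choose a rational $\lambda\in(0,1)$ such that $\lambda\iota$ and all rows of all $\lambda N_b(u)$ sum to less than one. The *associated RPOMDP* is blind. Its states are those of the automaton, together with $s_I$ and an absorbing sink. Its actions are the letters and *stop*.

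- From $s_I$, every action moves according to $\lambda\iota$.
- From an automaton state, the letter $b$ moves according to $\lambda N_b(u)$.
- In automaton state $s$, *stop* pays $\eta_s$ and moves to the sink.

All missing probability goes to the sink, and all other rewards are zero. Playing any first action, then $v$, then *stop* earns $(\gamma\lambda)^{|v|+1}F(v;u^1,\dots,u^{|v|})$. Never stopping earns $0$. A blind policy is a mixture of action sequences, so in the static model every prior satisfies
$$\sup_\pi V^{\pi,\mu}=\max\Big\{0,\ \sup_v\,(\gamma\lambda)^{|v|+1}\!\int F(v;u)\,d\mu\Big\}.\tag{2}$$

### C.2 Certificates

Call a function on words *recognizable* if a weighted automaton with constant real entries computes it. Direct sums and Kronecker products show that these functions are closed under linear combinations and pointwise products.

Let $\#_x$ count occurrences of the letter $x$, and let $\operatorname{co}(t)$ be the cosine of $t$ full turns. Constants, $\#_x$, $2^{\#_x}$ and $\operatorname{co}(\alpha\#_x)$ are recognizable, the last by a rotation matrix. So is $\operatorname{code}_B$, which reads the letters of a subalphabet $B$ as the digits $1,\dots,|B|$ in base $|B|+1$ and ignores other letters. This function is injective on $B^*$.

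**Lemma 3.** *For every finite alphabet $B$ and every $L\subseteq B^*$, there are a finite alphabet $\Gamma$ disjoint from $B$ and a recognizable $P\ge0$ on $(B\cup\Gamma)^*$ such that:*

1. *$P(v)\ge1$ whenever the word $v|_B$, obtained by deleting the letters of $\Gamma$, is not in $L$;*
2. *$\inf_{c\in\Gamma^*}P(wc)=0$ for all $w\in L$.*

*If $L$ is c.e., a rational automaton for such a $P$ can be computed from an enumerator of $L$.*

*Proof.* Suppose $L$ is c.e. The Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich, 1993] effectively provides an integer polynomial $D$ such that $w\in L$ exactly when $D(\operatorname{code}_B(w),n_1,\dots,n_k)=0$ has a solution in $\mathbb N^k$. Take $\Gamma=\{x_1,\dots,x_k\}$ and $P=D(\operatorname{code}_B,\#_{x_1},\dots,\#_{x_k})^2$.

For arbitrary $L$, take $\Gamma=\{x,y,z\}$ and $n(v)=1+\operatorname{code}_{B\cup\{z\}}(v)$. The number $n(v)$ determines $v|_B$. Put
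$$J=\{n(v)\mid v|_B\notin L\},\qquad\alpha=\sum_{n\in J}2^{-n^2-1}.$$
For $n\ge1$, the terms with index below $n$ become integers when multiplied by $2^{n^2}$. Hence
$$2^{n^2}\alpha\equiv\tfrac12\mathbf 1[n\in J]+\delta_n\pmod 1,\qquad0\le\delta_n\le2^{-2n-1}.$$
Define
$$P=(\#_x-n^2)^2+(\#_y-2^{\#_x})^2+1-\operatorname{co}(\alpha\#_y).$$
If $v|_B\notin L$, then either one of the squares is a positive integer, or $P(v)=1+\operatorname{co}(\delta_{n(v)})\ge1$. If $w\in L$, let $n=n(wz^j)$ and $c=z^jx^{n^2}y^{2^{n^2}}$. Then $P(wc)=1-\operatorname{co}(\delta_n)$, which tends to $0$ as $j\to\infty$. ∎

### C.3 The Model $M_L$

A rational rescaling and translation of the coordinates affects none of the statements of Theorems 3 and 4. In proving them, we thus assume $U\subseteq(0,1)^d$.

Consider registers $o,m,m_1,\dots,m_d,y_+,y_-$. Initially $o=m=1$, and the others are $0$. The alphabet $B$ consists of the following instructions, which leave unmentioned registers unchanged.

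| Letter | Effect |
|---|---|
| $\mathsf{toss}$ | $m_i\gets u_i\,m$ for all $i$ |
| $i\in\{1,\dots,d\}$ | $m\gets m_i$ |
| $\mathsf{reset}$ | $m\gets o$ |
| $\oplus$ | $y_+\gets y_++m$ |
| $\ominus$ | $y_-\gets y_-+m$ |

With output $y_+-y_-$, this is a weighted automaton with nonnegative matrices. Only row $m$ of $N_{\mathsf{toss}}$ depends on $u$. Let $q_w$ be its output on $w\in B^*$. The registers $m$ and $m_i$ stay in $[0,1]$, so $|q_w|\le|w|$. Every integer polynomial equals $q_w(u)$ for some $w$, obtained by computing and adding its monomials in turn.

Given $L\subseteq B^*$, take $\Gamma$ and $P$ from Lemma 3, and let the letters of $\Gamma$ leave the registers unchanged. Set
$$F(v)=q_w-|w|\,P(v),\qquad w=v|_B.$$
The term $-|w|P(v)$ is recognizable. To make its initial vector and matrices nonnegative, split them into positive and negative parts and use
$$(\iota^+,\iota^-),\qquad\begin{pmatrix}N_b^+&N_b^-\\N_b^-&N_b^+\end{pmatrix},\qquad\begin{pmatrix}\eta\\-\eta\end{pmatrix}.$$
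The difference of the two halves of the state vector evolves as before, so the computed function is unchanged. The direct sum with the register automaton computes $F$. Let $M_L$ be the associated RPOMDP. It is simple and blind.

**Lemma 4.**

1. *If $\int q_w(u)\,d\mu\le0$ for all $w\in L$, then $\int F(v;u)\,d\mu\le0$ for all $v$.*
2. *If a random sequence $u^1,u^2,\dots$ in $U$ satisfies $\mathbb EF(v)\le0$ for all $v$, then $\mathbb Eq_w\le0$ for all $w\in L$.*

*Proof.* For part 1, let $w=v|_B$. If $w\in L$, then $F(v)\le q_w$. Otherwise, $F(v)\le|w|-|w|=0$. For part 2, we have $\mathbb Eq_w\le|w|P(wc)$ for all $c\in\Gamma^*$. Take the infimum over $c$. ∎

### C.4 Proof of Theorem 4

*Sufficiency.* Every non-empty closed convex $C$ is defined by some $Q$. Indeed, for $\mu\notin C$, Hahn–Banach separation gives a continuous $f$ with $\int f\,d\mu>0>\sup_{\mu'\in C}\int f\,d\mu'$. Approximate $f$ uniformly by a rational polynomial and clear denominators.

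Let $L=\{w\mid q_w(u)\in Q\}$. By (2) and Lemma 4, $\sup_\pi V^{\pi,\mu}$ in $M_L$ is zero for $\mu\in C$ and positive otherwise. Since $C\neq\emptyset$, we have $V^*=0$, and $C$ is the set of optimal priors. If $Q$ is c.e., so is $L$, and a rational $M_L$ can be computed.

*Necessity.* Let $g(\mu)=\sup_\pi V^{\pi,\mu}$ and $e_K=\gamma^K\max|R|/(1-\gamma)$. For each of the finitely many deterministic $K$-round policies $\pi$, the reward of the first $K$ rounds is a polynomial $p_{K,\pi}(u)$ of degree at most $K$. With $g_K(\mu)=\max_\pi\int p_{K,\pi}\,d\mu$, we have
$$|g-g_K|\le e_K.\tag{3}$$
Thus $g$ is continuous and convex. Its minimum is $V^*$ by Theorem 1. The optimal priors therefore form a non-empty closed convex set.

In a rational model, $V^*$ is the infimum of the computable rationals $g_K(\mu)+e_K$, taken over all $K$ and all finitely supported $\mu$ with rational atoms and weights. So the rationals $r>V^*$ can be enumerated. By (3), a prior $\mu$ is optimal exactly when
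$$\int(p_{K,\pi}-e_K-r)\,d\mu\le0\quad\text{for all }K,\ \pi\text{ and rational }r>V^*.$$
Clearing denominators gives a c.e. defining set. ∎

### C.5 Proof of Theorem 5

*Membership.* Enumerate the constraints just obtained. Priors with at most $n$ atoms are parametrized by the compact set $U^n\times\Delta(\{1,\dots,n\})$. Hence an equilibrium exists exactly when there is an $n$ such that, for every $k$, some such prior satisfies the first $k$ constraints. For given $n$ and $k$, this is a sentence of the decidable first-order theory of the reals.

*Hardness.* Deciding whether an enumerator outputs only finitely many distinct numbers is $\Sigma^0_2$-complete [Soare, 1987]. For $t\ge1$, let $x_t=1/2+2^{-t-1}$ if it outputs a new number at step $t$, and $x_t=1/2$ otherwise. Let $\mu$ be the law of $x_t$ when $t$ is drawn with probability $2^{-t}$.

Integrals of integer polynomials against $\mu$ are computable reals, uniformly in the enumerator. So $Q=\{q\mid\int q\,d\mu<0\}$ is uniformly c.e. It determines all moments, and thus defines $\{\mu\}$. The model given by Theorem 4 has an equilibrium exactly when $\mu$ has finite support, that is, when the enumerated set is finite. ∎

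## Appendix D: The Equilibrium Dichotomy

This appendix proves Theorem 3.

**Finite sets.** If $U$ is finite, $\Theta$ is a compact product of simplices, and each $V^{\pi,\theta}$ is continuous in $\theta$. The lsc function $\sup_\pi V^{\pi,\theta}$ attains its infimum, which is $V^*$ by Theorem 1.

**Polytopes.** Suppose the stickiness is zero and $\operatorname{conv}U$ has a finite vertex set $E$. Then $E\subseteq U$. Since $T$ is affine, a plan $\sigma$ is equivalent to independently drawing, at each view $v$, a vertex with mean $\sigma(v)$. By Lemma 1, restricting nature to $E$ thus preserves $V^*$. An optimal policy of the restricted model exists by the finite case, and it is optimal in the original model.

For the converses, fix a prior $\mu$ with support $U$, and let $L=\{w\mid\int q_w(u)\,d\mu\le0\}$.

**Full stickiness.** In $M_L$, the value is $0$, and only the prior $\mu$ holds the agent to $0$. If the agent moves first, nature's prior may depend on the first action. That action has no other effect, so each of these priors must equal $\mu$. For infinite $U$, no policy in $\Theta$ is therefore optimal.

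**Zero stickiness.** We first hide the agent's actions from nature. Identify the actions of $M_L$ with a cyclic group $\mathbb Z_r$. Define $M'$ with *key states* $(s,k)$, *execution states* $[s,b]$, and an absorbing state *quit*, where $s$ is a state of $M_L$ and $k,b\in\mathbb Z_r$. The initial state is $(s_I,0)$.

- In $(s,k)$, the agent observes only $k$. Action $a$ leads to $[s,a-k]$.
- In $[s,b]$, the agent observes a fixed symbol. Action $0$ pays $R(s,b)$ and leads to $(s',k')$ with probability $T(u)(s,b)(s')/r$. Every other action leads to *quit*.

All other rewards are zero, and nature's observation function is constant. The model $M'$ is simple: its only uncertain pair is $([m,\mathsf{toss}],0)$.

*The value is zero.* The agent secures $0$ by quitting. Against a constant assignment $u$, its observations carry no information about $u$ or the $s$-component. Each $\pi$ is then a mixture, independent of $u$, of action sequences of $M_L$, possibly cut short by quitting. Lemma 4 gives $\int V^{\pi,u}d\mu\le0$. Hence $V^*=0$.

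*Nature cannot see the word.* Suppose $\theta\in\Theta$ is optimal. Let $u^j$ now denote its assignment in round $2j+1$. The agent can execute any sequence $b_0b_1\cdots$ with $b_0=0$, by playing $b_j+k_j$ on key $k_j$ and $0$ in execution states.

For $j\ge1$, the actions $b_j+k_j$ are independent and uniform, whatever the sequence is. Nature sees only actions, so the law of $(u^j)_j$ does not depend on the sequence. Given the keys and assignments, the $s$-component evolves as in $M_L$. Executing a word $v$ and then *stop* thus earns $\gamma^{2|v|+3}\lambda^{|v|+1}\,\mathbb EF(v)$. By optimality and Lemma 4, $\mathbb Eq_w\le0$ for all $w\in L$.

*The moments agree.* Let $X^j=u^{2j-1}$, and give every assignment a coordinate $0$ equal to $1$. Define the blocks $\beta_0=\mathsf{toss}\,\mathsf{toss}$ and $\beta_i=\mathsf{toss}\;i$ for $i\ge1$. For positive integers $a,b$, the word
$$w=\beta_{i_1}\cdots\beta_{i_k}\,\oplus^a\,\mathsf{reset}\,\ominus^b$$
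has output $a\prod_jX^j_{i_j}-b$. It lies in $L$ whenever $b/a\ge\int\prod_ju_{i_j}d\mu$. Exchanging $\oplus$ and $\ominus$ gives the opposite bounds. Hence $\mathbb E\prod_jX^j_{i_j}=\int\prod_ju_{i_j}d\mu$. By linearity, all affine functions $\ell_1,\dots,\ell_k$ satisfy
$$\mathbb E\prod_{j=1}^k\ell_j(X^j)=\int\prod_{j=1}^k\ell_j(u)\,d\mu.\tag{4}$$

*The convex hull is a polytope.* The assignment $X^1$ is chosen in round $3$. As $\theta$ randomizes finitely, $X^1$ takes finitely many values. Let $H$ be their convex hull, and let $\ell$ be affine and nonnegative on $H$.

By (4), $\int\ell f\,d\mu\ge0$ for every product $f$ of factors $u_i$ and $1-u_i$. By Bernstein approximation, every nonnegative continuous function on $[0,1]^d$ is a uniform limit of nonnegative combinations of such products. Taking $f=\max\{0,-\ell\}$ shows that $\ell\ge0$ on the support of $\mu$, which is $U$. Since $\ell$ was arbitrary, $U\subseteq H$. Thus $\operatorname{conv}U=H$ is a polytope. ∎

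## Appendix E: Support Size

This appendix proves Theorem 6.

**Upper bound.** Take an optimal prior $\mu^*$ and $K=O(\log(1/\varepsilon))$ with $2e_K\le\varepsilon$. By Carathéodory's theorem, some prior $\mu$ with at most $\binom{K+d}{d}$ atoms has the same moments as $\mu^*$ up to total degree $K$. Then $g_K(\mu)=g_K(\mu^*)$, and (3) gives $g(\mu)\le V^*+\varepsilon$.

**Lower bound.** Let $U=[0,1]^d$ with Lebesgue measure $\Lambda$. Use the letters $1,\dots,d$ and $\mathsf{flip}$, write $k_i=\#_i(v)$, and let
$$F(v;u)=(-1)^{\#_{\mathsf{flip}}(v)}\Big(\prod_i(k_i+1)u_i^{k_i}-1\Big).$$
The factor $(k_i+1)u_i^{k_i}$ is computed with $\iota=(1,0)$, $\eta=(1,1)^\top$, the matrix $u_i\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ for letter $i$, and the identity for other letters. Kronecker products and a direct sum give an automaton for $F$ with nonnegative affine matrices, with all signs placed in the output vector. In the associated static RPOMDP, (2) shows that $\Lambda$ is optimal and $V^*=0$.

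Let $\mu$ be $\varepsilon$-optimal with $N$ atoms. By (2), every monomial $u^k$ of total degree $|k|$ satisfies
$$\Big|\int u^k\,d(\mu-\Lambda)\Big|\le\varepsilon(\gamma\lambda)^{-|k|-2}.$$
Put $n=\lfloor N^{1/d}\rfloor$. Since $N<(n+1)^d$, some nonzero real polynomial $q$ of degree at most $n$ in each variable vanishes on all atoms. Normalize it so that $\int q^2d\Lambda=1$.

Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is
$$\sqrt{2j+1}\,\sum_{l=0}^j(-1)^{j+l}\binom jl\binom{j+l}{l}x^l,$$
and its norm is at most $16^j$. In the product Legendre basis, the coefficients of $q$ have absolute value at most one. Hence $\|q\|_1\le16^{(n+1)d}$, and
$$1=\int q^2\,d(\Lambda-\mu)\le16^{2(n+1)d}\,\varepsilon\,(\gamma\lambda)^{-2nd-2}.$$
It follows that $n=\Omega(\log(1/\varepsilon))$, and so $N\ge n^d=\Omega(\log^d(1/\varepsilon))$. ∎
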